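# Self-Improving Approximation of VC Dimension via (Colorful) Biclique

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a poor approximation algorithm for the VC Dimension of an explicitly given concept class can be turned into a good one, and we show that it can. A polynomial-time approximation of VC Dimension or Littlestone's Dimension within *any* constant factor yields a randomized polynomial-time $(2+\epsilon)$-approximation of VC Dimension.

More generally, for dimensions above $\sqrt{\log n}$, we amplify a gap of $2+\epsilon$ to a gap of $\alpha$ in time $n^{O(\sqrt{\alpha\log\alpha})}$. Under the Strongish Planted Clique Hypothesis, this exponent is optimal up to the factor $\sqrt{\log\alpha}$. The proof shows that approximating VC Dimension is equivalent to a colorful version of Manurangsi's Exponential Biclique problem. It also gives nearly $\sqrt{\log n}$-factor inapproximability from a worst-case assumption on exact Clique.

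## 1 Introduction

VC Dimension [VC71] determines how many samples are needed to learn a concept class, and Littlestone's Dimension [Lit88] determines how many mistakes are needed to learn it online. We consider classes given as matrices with at most $n$ rows and columns. Both dimensions are then at most $\log n$ and can be computed in time $n^{O(\log n)}$.

Papadimitriou and Yannakakis [PY96] showed that exact VC Dimension is LOGNP-complete, and Frances and Litman [FL98] reduced it to exact Littlestone's Dimension. Manurangsi and Rubinstein [MR17] proved hardness of approximation for small constant factors. Manurangsi [Man23] then used a reduction from an unbalanced biclique problem to obtain two kinds of lower bounds. Under the Strongish Planted Clique Hypothesis [MRS21], a constant ratio cannot be achieved in time $n^{o(\log n)}$, and a ratio of $o(\log n)$ cannot be achieved in polynomial time. He proved similar bounds under the Exponential Time Hypothesis (ETH) and Gap-ETH. Later work has treated other parameterizations [FGMT25] and other dimensions [Man26].

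In these inapproximability proofs, the gap is fixed before a concept class is constructed. They therefore do not say how the different ratios relate to one another. For Clique, graph products settle this [GJ79, BS92]. The obvious product of concept classes only adds their dimensions, so it leaves the gap unchanged.

**Question 1.** *Can an algorithm with a poor approximation ratio for VC Dimension be converted into one with a good ratio? If so, at what cost in running time?*

The closest result we know concerns classes described by circuits. There, Mossel and Umans [MU02] showed that 2-approximation is in AM, while much larger ratios are still AM-hard. All ratios in between are thus equivalent. Their protocol uses an entire shattered set as its witness. In our setting such a witness has about $\log^2 n$ bits, so following this route costs as much as exhaustive search.

### 1.1 Our Contributions

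We answer Question 1 positively, down to a ratio of $2+\epsilon$. Throughout, algorithms may be randomized and $\epsilon>0$ is an arbitrary constant. Our first three results are unconditional.

**Theorem 2.** *If VC Dimension or Littlestone's Dimension has a polynomial-time constant-factor approximation, then VC Dimension has a polynomial-time $(2+\epsilon)$-approximation.*

For Littlestone's Dimension, this is a version of the Frances–Litman reduction for approximation algorithms.

Next we consider growing ratios. Trying all sets of at most $\lceil(\log n)/\alpha\rceil$ points gives an $\alpha$-approximation in time $n^{O(1+(\log n)/\alpha)}$. Improving this exponent by more than a $\log\alpha$ factor, at any ratio, beats exhaustive search at ratio $2+\epsilon$.

**Theorem 3.** *Let $\alpha=\alpha(n)\ge2$ satisfy $\alpha\log\alpha=o(\log n)$. If either dimension has an $\alpha$-approximation in time $n^{o(\log n/(\alpha\log\alpha))}$, then VC Dimension has a $(2+\epsilon)$-approximation in time $n^{o(\log n)}$. In particular, this conclusion follows from any polynomial-time $o(\log n/\log\log n)$-approximation.*

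Up to a $\log\log n$ factor, the second kind of lower bound in [Man23] is therefore a formal consequence of the first. Intermediate ratios give intermediate running times.

**Theorem 4.** *Let $\delta\in(0,1)$. If either dimension has a polynomial-time $(\log n)^\delta$-approximation, then VC Dimension has a $(2+\epsilon)$-approximation in time $n^{(\log n)^{\delta/(2-\delta)+o(1)}}$.*

The algorithms obtained in Theorems 2–4 work even for *partial* concept classes, although such classes need not have total extensions of comparable dimension [AHHM21].

Our reduction can also be used when the starting problem has no gap. The *Log-Clique Hypothesis* says that cliques of size at most $\log n$ cannot be detected in worst-case time $n^{o(\log n)}$.

**Theorem 5.** *Assuming the Log-Clique Hypothesis, neither dimension has a polynomial-time approximation within a factor of $\sqrt{\log n}/(\log\log n)^{16}$.*

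This factor is quadratically smaller than those in [Man23], but the assumption is weaker: it follows from randomized ETH and also from the Strongish Planted Clique Hypothesis. A worst-case alternative to ETH is of interest because a refutation of ETH has been announced (see [LZ26]). We also show that if the hypothesis fails, then VC Dimension has a $(2+\epsilon)$-approximation in time $n^{o(\log n)}$ (Proposition 17).

#### 1.1.1 Reduction via (Colorful) Biclique

We use two gap problems on concept classes. The second is from [Man23].

**Definition 6.** In the *$(d_1,d_2)$-Gap VC Problem*, we are given a possibly partial class $\mathcal C$ and must distinguish (YES) $\mathrm{VC}(\mathcal C)\ge d_1$ from (NO) $\mathrm{VC}(\mathcal C)<d_2$. In the *$(d_1,d_2)$-VC-Ldim Problem*, the class is total and the NO case is $\mathrm{Ldim}(\mathcal C)<d_2$.

The Gap Exponential Biclique problem of [Man23] distinguishes graphs that contain $K_{d,2^d}$ from $K_{s,2^s}$-free graphs. We add colors to it. A *colored graph* is a bipartite graph $G=(A,B,E)$ in which each side is partitioned into nonempty color classes. A vertex set, or a biclique, is *colorful* if it has at most one vertex in each class.

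**Definition 7** ($(d,s)$-Colorful Exponential Biclique Problem). Given a colored graph with $d$ left colors and $2^d$ right colors, decide which of the following holds:

- (YES) There is a colorful $K_{d,2^d}$.
- (NO) There is no colorful $K_{a,b}$ with $a\ge s$ and $b\ge2^s$.

We reduce Gap VC to this problem, take a graph product, and convert the graph back into a concept class. The last step is the main difficulty. A NO instance may contain huge bicliques that are not colorful, and the reduction of [Man23] would turn them into large shattered sets.

**Theorem 8.** *Fix $\gamma\in(0,1/2)$ and $\eta\in(0,1)$. There is a constant $C$ such that, for every integer $L\ge2$, both $(d,\gamma d)$-Gap VC and $(d,(1-\eta)d)$-Colorful Exponential Biclique reduce in time $n^{CL}$ to the $(dL,s)$-VC-Ldim Problem, where*
$$s=C\left(\frac{d\log L}{L}+\min\{d,\log\log n\}\right).$$

In particular, with colors the biclique problem captures constant-factor approximation exactly.

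**Theorem 9.** *The following problems, over all constants $\alpha>2$ and $\beta>1$, are equivalent under polynomial-time reductions: $(d,d/\alpha)$-Gap VC (for total or for partial classes), $(d,d/\alpha)$-VC-Ldim, and $(d,d/\beta)$-Colorful Exponential Biclique.*

Karthik, Lee and Manurangsi [KLM24] also amplify a gap by a round trip through another problem, in their case for Max Coverage and in FPT time.

### Organization

Section 2 fixes notation. Sections 3–5 give the three steps of the reduction, and Section 6 combines them. Section 7 proves Theorem 5, and Section 8 lists open questions. Appendix A explains why colors are needed.

## 2 Preliminaries

Logarithms are in base two. The *size* $n$ of a matrix or bipartite graph is the length of its longer side, and we assume $n\ge4$. An $\alpha$-approximation outputs a number in $[\mathrm{OPT}/\alpha,\mathrm{OPT}]$. Ratios $\alpha(n)$ are non-decreasing and efficiently computable. Algorithms and reductions succeed with probability at least $2/3$, and we reduce the error of algorithms by repetition when needed.

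### 2.1 VC Dimension and Littlestone's Dimension

A *partial concept class* is a set $\mathcal C\subseteq\{0,1,*\}^X$. It is *total* if $*$ never occurs. A set $S\subseteq X$ is *shattered* if every function in $\{0,1\}^S$ is the restriction of a concept, and $\mathrm{VC}(\mathcal C)$ is the largest size of a shattered set.

For a total class, an online learner receives points one at a time and predicts each label before seeing it. The labels come from an unknown $c\in\mathcal C$. The smallest worst-case number of mistakes of a deterministic learner is $\mathrm{Ldim}(\mathcal C)$.

We have $\mathrm{VC}(\mathcal C)\le\mathrm{Ldim}(\mathcal C)$ [Lit88]. Hence an $\alpha$-approximation of either dimension solves the $(d_1,d_2)$-VC-Ldim Problem whenever $d_1/d_2\ge\alpha$.

We use the *halving rule*: given a list of at most $J$ predictors, one of which is always right, follow the majority and discard those that err. This makes at most $\log J$ mistakes. We also use the Sauer–Shelah lemma, where $H$ is the binary entropy function.

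**Lemma 10** ([Sau72, She72]). *If $|I|\le d$, $\gamma\le1/2$ and $\mathcal Q\subseteq\{0,1\}^I$ has VC Dimension at most $\gamma d$, then $|\mathcal Q|\le\sum_{j\le\gamma d}\binom dj\le2^{H(\gamma)d}$.*

### 2.2 Log-Clique Hypothesis

In *Log-Clique*, we are given an $n$-vertex graph and an integer $\kappa\le\log n$, and must decide whether there is a $\kappa$-clique.

**Assumption 11** (Log-Clique Hypothesis). *Log-Clique has no $n^{o(\log n)}$-time algorithm.*

Such an algorithm would detect a planted clique in an $N$-vertex random graph in time $N^{o(\log N)}$: pad with isolated vertices and ask for a clique of size $\lceil3\log N\rceil$. It would also solve $N$-vertex 3-Coloring in time $2^{o(N)}$, by splitting the vertices into $\sqrt N$ groups and listing the colorings of each group. These are the two implications mentioned after Theorem 5.

## 3 Reducing VC Dimension to Colorful Biclique

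The first step is the counting argument behind the protocol of [MU02], phrased for graphs.

**Lemma 12.** *Let $\gamma\in(0,1/2)$ and $\eta=(1-H(\gamma))/3$. There is a deterministic polynomial-time reduction from $(d,\gamma d)$-Gap VC to $(d,(1-\eta)d)$-Colorful Exponential Biclique.*

*Proof.* We may assume $d\le\log n$. The left classes are $\{i\}\times X$ for $i\in[d]$, and the right classes are $\{p\}\times\mathcal C$ for $p\in\{0,1\}^d$. Join $(i,x)$ to $(p,c)$ iff $c(x)=p_i$. The graph has size at most $n^2$.

**(Completeness)** A shattered set $x_1,\dots,x_d$, together with one concept for each pattern, gives a colorful $K_{d,2^d}$.

**(Soundness)** Consider a colorful set $\{(i,x_i):i\in I\}$ with $|I|\ge(1-\eta)d$, and let
$$\mathcal Q=\{(c(x_i))_{i\in I}:c\in\mathcal C\}\cap\{0,1\}^I.$$
Coordinates shattered by $\mathcal Q$ correspond to distinct points shattered by $\mathcal C$, so Lemma 10 applies. The color $p$ of any common neighbor satisfies $p|_I\in\mathcal Q$. The number of such colors is at most $2^{H(\gamma)d}\cdot2^{\eta d}<2^{(1-\eta)d}$. ∎

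## 4 Randomized Product of Colored Graphs

We now shrink the number of left colors and enlarge the number of right colors. This is a randomized graph product in the spirit of [BS92, Man23].

**Lemma 13.** *Let $G$ be a size-$n$ instance of $(d,(1-\eta)d)$-Colorful Exponential Biclique, and let $1\le k\le d\le t$ be integers. Put*
$$\ell=\lceil2t/(\eta d)\rceil,\qquad J=\min\{2^d,\lceil d\log(n+1)\rceil\}+4.$$
*We can construct a colored graph $G'=(A',B',E')$ with $k$ left colors and $2^t$ right colors, where $|A'|\le kn^{\lceil d/k\rceil}$ and $|B'|\le2^tn^\ell$. The running time is polynomial in these bounds, and:*

- *(Completeness) If $G$ is a YES instance, then $G'$ has a colorful $K_{k,2^t}$.*
- *(Soundness) If $G$ is a NO instance, then with probability at least $15/16$, $G'$ has no colorful $K_{a,J}$ with $a\ge(1-\eta/2)k$.*

*Proof.* Partition the left colors of $G$ into $k$ nonempty blocks, each of size at most $\lceil d/k\rceil\le2d/k$. A left vertex of color $j$ in $G'$ is a tuple with one vertex of each color in block $j$.

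For each $r\in\{0,1\}^t$, sample right colors $\rho_1(r),\dots,\rho_\ell(r)$ of $G$, all uniformly and independently. A right vertex of color $r$ in $G'$ is a tuple of $\ell$ vertices with these colors. Two tuples are adjacent iff every entry of one is adjacent to every entry of the other.

**(Completeness)** Fill the tuples from a colorful $K_{d,2^d}$ in $G$.

**(Soundness)** A colorful set of at least $(1-\eta/2)k$ left vertices of $G'$ unpacks to a colorful set $S$ of at least $(1-\eta)d$ left vertices of $G$. Let $R_S$ be the set of colors of the common neighbors of $S$. Then $|R_S|<2^{(1-\eta)d}$.

A common neighbor of color $r$ can exist in $G'$ only if $\rho_1(r),\dots,\rho_\ell(r)\in R_S$. These events are independent over $r$, and each has probability at most $2^{-\eta d\ell}\le2^{-2t}$. The probability that $J$ of them occur is at most $2^{tJ}2^{-2tJ}\le2^{-J}$. There are at most $\min\{2^{2^d},(n+1)^d\}\le2^{J-4}$ distinct sets $R_S$, so a union bound finishes the proof. ∎

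## 5 Reducing Colorful Biclique to VC/Littlestone's Dimension

This section proves our main lemma. Its soundness assumption says nothing about bicliques whose right vertices have few colors.

**Lemma 14.** *Fix $\theta\in(0,1)$. Let $G=(A,B,E)$ be a colored graph of size $M$ with $k$ left colors and $2^t$ right colors, where $t\ge k$. Put $h=\lceil\theta^{-1}\ln(60t/k)\rceil$. We can construct a total class $\mathcal C'$ with at most $t|A|^h$ points and $2^kM^4$ concepts. The running time is polynomial in these bounds, and:*

- *(Completeness) If $G$ has a colorful $K_{k,2^t}$, then $\mathrm{VC}(\mathcal C')\ge t$.*
- *(Soundness) If $G$ has no colorful $K_{a,J}$ with $a\ge(1-\theta)k$, then $\mathrm{Ldim}(\mathcal C')\le5k+\log J$ with probability at least $0.8$.*

We first describe the idea. Identify the right colors with $\{0,1\}^t$. A point will consist of an index $i\in[t]$ and a few left vertices. A right vertex $y$ labels this point with the $i$-th bit of its color if it is adjacent to these vertices, and with zero otherwise. A colorful $K_{k,2^t}$ then shatters $t$ points while using only $k$ left vertices.

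The danger is that the adjacency pattern itself shatters many points, even within a single right color. While the examples involve only $O(k)$ left vertices, this costs a learner only $O(k)$ mistakes. To handle examples that involve more, we give each right vertex *its own* random hash function, and let a concept accept just one hash value per left color. This does not affect a colorful set. However, any $2k$ left vertices must have $k$ hash collisions, and these nearly determine $y$.

### 5.1 Some Helpful Lemmas

The first lemma is the usual random construction of a disperser. See [CCK+20] for a similar use.

**Lemma 15.** *Let each of $T_1,\dots,T_t\subseteq[k]$ be the set of values of $h$ independent uniform samples. With probability at least $0.9$, we have $|\bigcup_{i\in U}T_i|>(1-\theta)k$ for every $U\subseteq[t]$ of size $k$.*

*Proof.* Take a union bound over $U$ and over the subsets of $[k]$ of size at most $(1-\theta)k$. The failure probability is at most
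$$\binom tk2^k(1-\theta)^{hk}\le\left(\frac{2et}{k}\,e^{-\theta h}\right)^k\le\left(\frac{2e}{60}\right)^k<0.1.\qquad∎$$

Let $A_1,\dots,A_k$ be the left classes. Let $Q$ be the least power of two with $Q^k\ge M^3$, so that $Q^k\le2^kM^3$. For each $y\in B$, independently choose a uniformly random function $\phi_y:A\to[Q]$. Call $y$ *compatible* with $P\subseteq A$ if $\phi_y$ is constant on each set $P\cap A_j$.

**Lemma 16.** *With probability at least $15/16$, every $P\subseteq A$ of size $2k$ has at most $k+1$ compatible vertices.*

*Proof.* Since $P$ has at most $k$ colors, each $y$ is compatible with probability at most $Q^{-k}\le M^{-3}$, independently over $y$. The failure probability is therefore at most $M^{2k}\cdot M^{k+2}\cdot M^{-3(k+2)}=M^{-4}$. ∎

### 5.2 The Reduction

*Proof of Lemma 14.* Sample the sets $T_i$ and the functions $\phi_y$ as above. Write $r(y)\in\{0,1\}^t$ for the color of $y$. For $y\in B$ and $b\in[Q]^k$, let
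$$\Gamma(y,b)=\bigcup_{j\in[k]}\{v\in A_j:(v,y)\in E\text{ and }\phi_y(v)=b_j\}.$$
The class $\mathcal C'$ is as follows.

- The points are the pairs $(i,\sigma)$, where $i\in[t]$ and $\sigma\subseteq A$ consists of one vertex of each color in $T_i$.
- There is a concept $c_{y,b}$ for each $y\in B$ and $b\in[Q]^k$. We set $c_{y,b}(i,\sigma)=1$ iff $r(y)_i=1$ and $\sigma\subseteq\Gamma(y,b)$.

The size bounds are immediate.

**(Completeness)** Let $v_j\in A_j$ for $j\in[k]$ and $y_r$ for $r\in\{0,1\}^t$ form a colorful biclique, where $y_r$ has color $r$. Consider the $t$ points $(i,\{v_j:j\in T_i\})$. Given $r$, set $b_j=\phi_{y_r}(v_j)$ for all $j$. Then $c_{y_r,b}$ labels these points with $r$, so they are shattered.

**(Soundness)** Assume that the events of Lemmas 15 and 16 hold. We give a learner for an unknown target $c_{y^*,b^*}$.

At any time, let $U$ be the set of indices $i$ in the positive examples $(i,\sigma)$ seen so far, and let $P$ be the union of their sets $\sigma$. Then $P\subseteq\Gamma(y^*,b^*)$, and $r(y^*)_i=1$ for all $i\in U$. The set of colors of $P$ is $\bigcup_{i\in U}T_i$. Since $P$ and $U$ only grow, the learner never returns to an earlier one of the following stages.

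1. *$|P|<2k$ and $|U|<k$.* Predict 1 on $(i,\sigma)$ iff $i\in U$ and $\sigma\subseteq P$. A prediction of 1 is always correct, so each mistake enlarges $U$ or $P$.

2. *$|P|<2k$ and $|U|\ge k$.* By Lemma 15, $P$ contains a colorful set of more than $(1-\theta)k$ vertices. Its common neighbors have fewer than $J$ colors, one of which is $r(y^*)$. List these colors on entering the stage.

   If $\sigma\not\subseteq P$, predict 0. A mistake then enlarges $P$. If $\sigma\subseteq P$, the label equals $r(y^*)_i$, and we apply the halving rule to the list.

3. *$|P|\ge2k$.* On entering the stage, list the vertices compatible with $P$. There are at most $k+1$ by Lemma 16, and $y^*$ is among them.

   If $\sigma$ has a color that is absent from $P$, predict 0. A mistake then adds a color to $P$. Otherwise, pick $v_j\in P\cap A_j$ for each $j\in T_i$. Let each listed $y$ predict $c_{y,b}(i,\sigma)$, where $b_j=\phi_y(v_j)$ for $j\in T_i$; the other coordinates of $b$ are irrelevant. The prediction of $y^*$ is correct, because $b^*_j=\phi_{y^*}(v_j)$. Apply the halving rule.

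At most $2k$ mistakes enlarge $P$ in Stages 1 and 2. At most $k$ enlarge $U$ in Stage 1, and at most $k$ add a color in Stage 3. The two uses of the halving rule cost at most $\log J$ and $\log(k+1)\le k$ mistakes. The total is at most $5k+\log J$. ∎

## 6 Gap Amplification and Self-Improvement

### 6.1 Proofs of Theorems 8 and 9

*Proof of Theorem 8.* By Lemma 12, it suffices to start from Colorful Exponential Biclique. Note that $2^d\le n$. Apply Lemma 13 with
$$t=dL,\qquad k=\left\lceil\frac{d\log L}{L}\right\rceil\le d,$$
and then apply Lemma 14 with $\theta=\eta/2$.

We have $\ell=O(L)$ and $2^t\le n^L$. We also have $d/k\le L/\log L$, and $h=O(\log L)$ because $t/k\le L^2$. Hence $|B'|$ and $|A'|^h$ are both $n^{O(L)}$, and so is the running time.

In the YES case, the VC Dimension is at least $dL$. In the NO case, with probability at least $0.8-1/16>2/3$, the Littlestone's Dimension is at most $5k+\log J$. Since $\log J=O(\min\{d,\log\log n\})$, this is less than $s$ for a suitable $C$. ∎

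The resulting gap $dL/s$ is always at least $L/(2C)$. Moreover,
$$\frac{dL}{s}\ge\frac{L^2}{2C\log L}\qquad\text{whenever}\qquad\frac{d\log L}{L}\ge\log\log\sqrt n\ \text{ is replaced by }\ \frac{d\log L}{L}\ge\log\log n .$$
We will use this in the following slightly more flexible form:
$$\text{if }\ \frac{d\log L}{L}\ge\frac12\log\log n,\quad\text{then}\quad\frac{dL}{s}\ge\frac{L^2}{3C\log L}.\tag{1}$$
For large $n$, the condition in (1) holds whenever $d\ge\max\{L,\sqrt{\log n}\}$, since then $d(\log L)/L\ge\log d$. Thus a gap of $\alpha$ costs time $n^{O(\sqrt{\alpha\log\alpha})}$. (If $d<L$, exhaustive search already runs within this bound.)

This is close to the best possible. Suppose that, for some $\alpha(n)\to\infty$ with $\alpha\le\log n$, a gap of 3 could be amplified to $\alpha$ in time $N=n^{o(\sqrt\alpha)}$. Exhaustive search on the output would take time $N^{O(1+(\log N)/\alpha)}=n^{o(\log n)}$. By [Man23], this would refute the Strongish Planted Clique Hypothesis.

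*Proof of Theorem 9.* By Theorem 8 with a large constant $L$, each listed problem reduces to VC-Ldim with any desired constant gap. The latter is a special case of Gap VC for total classes, and hence for partial ones. By Lemma 12, Gap VC reduces to $(d,(1-\eta)d)$-Colorful Exponential Biclique for some $\eta>0$. It remains to enlarge this last gap to $\beta$.

Apply Lemma 13 with $k=d$ and $t=\lceil3\beta\rceil d$. Sample sets $T_i$ as in Lemma 15 with $\theta=\eta/2$. Replace the left side by the pairs $(i,\sigma)$ of Section 5.2, giving $(i,\sigma)$ color $i$ and joining it to the common neighbors of $\sigma$.

A YES instance yields a colorful $K_{t,2^t}$. For a NO instance, with probability above $2/3$, any $d$ new vertices of distinct colors involve more than $(1-\theta)d$ old left colors, and so have common neighbors in fewer than $J\le2^{3d}$ colors. The output is then a NO instance of $(t,3d)$-Colorful Exponential Biclique, and $3d\le t/\beta$. ∎

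### 6.2 Proofs of Theorems 2–4

Let $\gamma=1/(2+\epsilon)$. It suffices to solve $(d,\gamma d)$-Gap VC for every $d\le\log n$. Indeed, let $d^*$ be the largest accepted value, or zero if there is none. Then $\gamma d^*\le\mathrm{VC}(\mathcal C)\le d^*$, so we may output $\gamma d^*$.

*Proof of Theorem 2.* Given an $\alpha$-approximation, apply Theorem 8 with a constant $L\ge2C\alpha$. ∎

*Proof of Theorem 3.* Take $C$ to be an integer. Let $L\ge2$ be the least integer with $L^2/(3C\log L)\ge\alpha(n^{CL})$. It exists because $\alpha(N)=O(\log N)$. Put $N=n^{CL}$.

By minimality and monotonicity, either $L=2$ or $\alpha(N)>(L-1)^2/(3C\log(L-1))$. As $\alpha\ge2$, in both cases $\alpha(N)\log\alpha(N)=\Omega(L^2)$. The assumption on $\alpha$ now gives $L^2=o(L\log n)$, that is, $L=o(\log n)$.

If $d<\max\{L,\sqrt{\log n}\}$, exhaustive search takes time $n^{o(\log n)}$. Otherwise, apply Theorem 8 and pad the output to size $N$ by repeating a point. By (1), the assumed algorithm solves this instance. It takes time $N^{o((\log N)/L^2)}=n^{o(\log n)}$.

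Finally, if $\alpha=o(\log n/\log\log n)$, then $\log n/(\alpha\log\alpha)\to\infty$. Every polynomial running time then satisfies the hypothesis. ∎

*Proof of Theorem 4.* Let $L=\lceil(\log n)^{\delta/(2-\delta)}(\log\log n)^2\rceil$. If $d<L\log\log n$, use exhaustive search. Otherwise (1) applies. The output of Theorem 8 has size at most $n^{CL}$, and for large $n$ we have $L^2/(3C\log L)\ge(CL\log n)^\delta$. The assumed algorithm therefore solves it. The total time is $n^{O(L\log\log n)}$. ∎

## 7 Hardness from the Log-Clique Hypothesis

To apply Lemma 14 to exact Clique, we need a colored graph in which any half of the left colors already certifies a clique. We use standard algebraic tools: low-degree extensions [BFLS91], and fingerprints of vector-valued variables (cf. [KLM19, GLRSW24]). What makes them affordable is that counting non-edges in a block of vertices has degree $O(\log n)$, however large the block is.

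### 7.1 Proof of Theorem 5

Consider a Log-Clique instance with $n$ large. Set
$$m=\lceil\log n\rceil+1,\qquad g=\lceil\log^3m\rceil,\qquad\mu=\lceil m/g\rceil,\qquad w=\mu m.$$
By adding universal vertices and then isolated vertices, we may assume that we seek a clique of size $g\mu$ and that the vertex set is $\{0,1\}^m$. We write a candidate clique as $g$ blocks $X_1,\dots,X_g\in\{0,1\}^w$, each listing $\mu$ vertices.

Let $D=g(g-1)$, and let $(i_e,j_e)$ for $e\in[D]$ enumerate the ordered pairs of distinct blocks. Put $k=10Dm$ and $t=\lceil m^2/g^3\rceil\ge k$. Choose a prime $p=m^{O(1)}$ larger than both $k$ and $4\mu^2$. Let $\mathbb F$ be the smallest extension of $\mathbb F_p$ with at least $2^t$ elements, and fix distinct $\xi_r\in\mathbb F$ for $r\in\{0,1\}^t$.

Take the multilinear extension over $\mathbb F_p$ of the indicator that two vertices are equal or non-adjacent. Let $F(U,V)$ be its sum over all pairs of positions among the $2\mu$ vertices listed by $U$ and $V$. Then $\deg F\le2m$. Since $p>4\mu^2$, Boolean inputs satisfy $F(U,V)=0$ iff they list a $2\mu$-clique.

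Let $\Lambda$ be the $\mathbb F$-vector space of triples $(u,v,q)$ of univariate polynomials of degree less than $2D$ for which some $\lambda\in\mathbb F^g$ satisfies
$$(u(e),v(e),q(e))=(\lambda_{i_e},\lambda_{j_e},0)\quad\text{for all }e\in[D].\tag{2}$$
We construct the following colored graph.

- The left vertices of color $z\in[k]$ are the pairs $(U,V)\in\mathbb F_p^w\times\mathbb F_p^w$.
- A right vertex of color $r\in\{0,1\}^t$ consists of a triple $(u,v,q)\in\Lambda$ and a polynomial $f$ over $\mathbb F_p$ of degree less than $4Dm$ that vanishes on $[D]$.
- These two vertices are adjacent iff $f(z)=F(U,V)$ and
$$(u(z),v(z),q(z))=\sum_{l=1}^w\xi_r^{\,l-1}\,(U_l,\;V_l,\;U_l^2-U_l).$$

**(Completeness)** Let $X_1,\dots,X_g$ list a clique. For $l\in[w]$, interpolate polynomials $u_l,v_l$ over $\mathbb F_p$ of degree less than $D$, with $u_l(e)=(X_{i_e})_l$ and $v_l(e)=(X_{j_e})_l$.

In left color $z$, choose $U_l=u_l(z)$ and $V_l=v_l(z)$. In right color $r$, choose the triple $\sum_l\xi_r^{\,l-1}(u_l,v_l,u_l^2-u_l)$ and the polynomial $f=F(u_1,\dots,u_w,v_1,\dots,v_w)$. These vertices form a colorful $K_{k,2^t}$.

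**(Soundness)** Suppose there is a colorful $K_{a,w}$ with $a\ge k/2$. We show that a clique exists. The Vandermonde matrix $(\xi_r^{\,l-1})$ of the $w$ right colors is invertible. Applying its inverse to the $w$ triples gives triples $(u_l,v_l,q_l)\in\Lambda$ such that
$$(u_l(z),v_l(z),q_l(z))=(U_l,\;V_l,\;U_l^2-U_l)$$
whenever $(U,V)$ is the left vertex of color $z$ in the biclique. Take $f$ from any one of the right vertices. The equations
$$q_l=u_l^2-u_l,\qquad f=F(u_1,\dots,u_w,v_1,\dots,v_w)$$
have degree less than $4Dm$ and hold at $a\ge5Dm$ points. They are therefore identities.

Let $\lambda^{(l)}$ satisfy (2) for the $l$-th triple. The first identity shows that $\lambda^{(l)}$ is Boolean. Set $X_i=(\lambda^{(l)}_i)_{l\in[w]}$. The second identity gives $F(X_{i_e},X_{j_e})=f(e)=0$ for all $e$. Hence $X_1,\dots,X_g$ list a clique.

**(Parameters)** Apply Lemma 14 with $\theta=1/2$ and $J=w$. We have $h=O(\log m)$ and
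$$\log|A|=O(w\log m),\qquad\log|B|=O(Dt+Dm\log m)=O(m^2/g).$$
The running time and the output size $N$ are thus at most $2^{O(m^2/\log m)}=n^{o(\log n)}$. The gap is
$$\frac{t}{5k+\log w+1}=\Omega(m/g^5)=\Omega(m/\log^{15}m).$$
Since $\log N\le m^2$, this exceeds $\sqrt{\log N}/(\log\log N)^{16}$ for large $n$. A polynomial-time algorithm with that ratio would solve Log-Clique in time $n^{o(\log n)}$. ∎

### 7.2 A Reduction in the Other Direction

**Proposition 17.** *For every $\gamma\in(0,1/2)$, $(d,\gamma d)$-Gap VC reduces to Log-Clique in polynomial time.*

*Proof.* Take the graph of Lemma 12, whose left classes each have at most $n$ vertices. Sample $J=\lceil(\log n+2)/\eta\rceil$ right colors independently, and keep a separate copy of the class of each sample. Join all pairs of vertices that lie in different classes on the same side.

A YES instance gives a clique of size $d+J=O(\log n)$. For a NO instance, a fixed colorful set of $d$ left vertices extends to such a clique with probability at most $2^{-\eta dJ}\le(4n)^{-d}$. So a clique exists with probability at most $1/4$. Finally, add isolated vertices until there are at least $2^{d+J}$ vertices. ∎

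## 8 Conclusion and Discussion

We have shown that all constant approximation ratios above two for VC Dimension are equivalent in polynomial time, and that growing ratios can be traded for running time at a nearly optimal rate. Several questions remain.

First, can the $\log\alpha$ loss be removed? It comes from the size of the sets $T_i$, and removing it would extend Theorem 3 to all polynomial-time $o(\log n)$-approximations.

Second, Lemma 12 stops at ratio two: a Hamming ball of radius $d/2$ has VC Dimension $d/2$, yet contains half of all patterns. We do not know whether self-improvement continues below this ratio, or whether Littlestone's Dimension is itself self-improving.

Finally, does the Log-Clique Hypothesis rule out constant-factor approximation in time $n^{o(\log n)}$? Proposition 17 would make this an equivalence, and Theorem 3 would then raise the factor in Theorem 5 to $o(\log n/\log\log n)$.

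## Appendix A: Colors Cannot Be Removed Locally

In Lemma 12, as in the main reduction of [Man23], each output entry depends on one input entry, and NO instances always map to NO instances. We show that no efficient reduction of this kind leads from VC-Ldim to the *uncolored* problem. The argument is in the spirit of relativized separations between AM and SBP (see [BGM06]). It says nothing about unrestricted reductions.

A *$q$-local template of size $N$* consists of two vertex sets of size at most $N$, integers $t>s\ge1$, and a rule for each potential edge that depends on at most $q$ fixed entries of the input matrix.

**Proposition 18.** *Let $d\ge v\ge2$ be integers. Consider binary matrices with $4^d$ rows (concepts, with repetition allowed) and $d$ columns. Suppose a distribution over $q$-local templates of size $N$ has the following properties:*

- *If the VC Dimension is $d$, the output contains $K_{t,2^t}$ with probability at least $2/3$.*
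- *If the Littlestone's Dimension is less than $v$, the output is always $K_{s,2^s}$-free.*

*Then $q\log^3N=\Omega(2^{v/2})$.*

In particular, for $n=4^d$, a constant gap $d/v$ and $q=n^{o(1)}$, the output must have size $2^{n^{\Omega(1)}}$.

*Proof.* A uniformly random matrix has VC Dimension $d$ with probability at least $1-2^de^{-2^d}\ge3/4$. Hence some template in the support outputs a $K_{t,2^t}$ on at least half of all matrices. Fix this template, and note that $t\le\log N$. Put $j=\lceil t\log N\rceil+3$.

Let $\Phi$ count the ways to choose a set of $t$ left vertices and a sequence of $j$ common neighbors, with repetition allowed. For a uniform matrix, $\mathbb E[\Phi]\ge2^{tj}/2$. For every NO instance,
$$\Phi\le N^t2^{(t-1)j}\le2^{tj}/8.$$

Now sample $R=2^{v-1}$ independent uniform strings in $\{0,1\}^d$, and let each row independently copy a random one of them. This is always a NO instance, by the halving rule.

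The quantity $\Phi$ is a sum of indicators, each depending on at most $qtj$ rows. If $(qtj)^2\le R$, these rows copy from distinct samples with probability at least $1/2$. Conditioned on that event, they are independent and uniform. Thus $\mathbb E[\Phi]\ge2^{tj}/4$ on NO instances, a contradiction. Hence $qtj>2^{(v-1)/2}$, and the claim follows because $tj=O(\log^3N)$. ∎
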